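# Near-optimal private estimation of collision probability without shared randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

The best non-interactive, locally private estimators of collision probability have all users apply one randomly drawn hash function. We ask what is lost if the hash function is fixed in advance. Under $\alpha$-local differential privacy with $\alpha\le1$ and no shared randomness, we show that the number of users needed for error $\varepsilon$ on an alphabet of size $k$ is

$$
\frac1{\alpha^2}\left(\frac1{\varepsilon^2}+\min\left\{\frac{(\log k)^{3/5}}{\varepsilon^{8/5}},\ \frac{(\log k)^{1/2}}{\varepsilon^{2}}\right\}\right),
$$

up to factors polynomial in $\log\frac1\varepsilon$ and $\log\log k$. The upper bound has no such factors. Shared randomness can therefore be dropped at constant cost when $\log k=O(\varepsilon^{-2/3})$, and this exponent is optimal. We also determine the sample complexity for constant error with any number of shared random bits.

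## 1 INTRODUCTION

The *collision probability* of a distribution $p=(p_1,\dots,p_k)$ is $C(p)=\sum_x p_x^2$, the chance that two independent draws agree. It is a standard index of diversity, and one of its attractions is that the cost of estimating it does not grow with $k$.

Busa-Fekete and Syed (2025) showed that this property is compatible with a near-optimal dependence on privacy. Their one-round, locally private mechanism uses $\tilde O(1/(\alpha^2\varepsilon^2))$ samples for every $k$. The server broadcasts a random hash function, and each user returns the hash of their salted sample.

Their guarantees average over the hash function, while their experiments use MD5. This suggests a question: **how large can the alphabet be before the hash function has to be random?** A fixed function can be published and audited once, and it needs no broadcast. Its accuracy guarantee also holds when the distribution depends on the function. The difficulty is that one function must now work for all distributions at once.

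### 1.1 Our contributions

Write $N=n\alpha^2$, where $n$ is the number of users, and $L=\log k$.

**Estimation with fixed hash functions:** We give a purely private, non-interactive mechanism with no shared randomness. Its root mean squared error has the following order.

| Range | $N\le\sqrt L$ | $\sqrt L\le N\le L$ | $L\le N\le L^3$ | $L^3\le N$ |
|---|---|---|---|---|
| Error | $1$ | $L^{1/4}N^{-1/2}$ | $L^{3/8}N^{-5/8}$ | $N^{-1/2}$ |

In the last range it matches the best error possible with shared randomness or interaction.

**A nearly matching lower bound:** Our main result is that every entry of the table is optimal up to a power of $\log N$. The bound covers all non-interactive mechanisms without shared randomness, including those with unbounded messages and a different randomizer for each user. To our knowledge, no earlier lower bound for this problem exceeded order $N^{-1/2}$.

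**Limited shared randomness:** With $b$ shared random bits, error $1/10$ takes $N=\Theta(1+\sqrt{L/2^b})$. At any accuracy, $\log_2\log k+O(1)$ shared bits restore the rate $N^{-1/2}$.

The exponent $5/8$ has the same source in both bounds. Symbols of probability above $\sqrt{L/N}$ can be identified and subtracted. Symbols just below this level cannot be identified, and a small change in their mass can be imitated by many light symbols whose hash values correlate with theirs.

Theorems are stated with asymptotic notation, and all proofs are in the supplementary material.

## 2 RELATED WORK

Butucea and Issartel (2021) began the study of locally private power sums. For $C(p)$ they obtained error $O(\sqrt{\log(kn)/N})$ with independent randomizers and $O(N^{-1/2})$ with interaction. They left open whether the gap is inherent. Bravo-Hermsdorff et al. (2022) and Busa-Fekete and Syed (2025) removed the dependence on $k$ in one round, but used shared randomness. Ghazi et al. (2024) pointed out this distinction and obtained error $O(\sqrt{L/N})$ without it. The general lower bounds of Issartel (2026) give $\Omega(N^{-1/2})$ for $C(p)$, leaving the gap open.

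Shared randomness is known to help in locally private uniformity testing (Acharya et al., 2021), where the value of each shared bit is also understood (Acharya et al., 2020). Our $\sqrt{\log k}$ bound for constant error parallels the private-coin simultaneous message complexity of equality (Ambainis, 1996; Newman and Szegedy, 1996). Nelson et al. (2012) study deterministic sketches for norm estimation, where the resource is the number of noiseless measurements. Here the number of measurements is unlimited, and the resource is the signal-to-noise ratio.

Our lower bound adapts four existing ideas.

- Lemma 3 uses the rank of entrywise powers of a matrix, following Alon (2009) and Latała and Nayar (2019).
- Lemmas 2 and 5 spend entropy to gain concentration, in the spirit of Austin (2018) and Eldan (2020).
- Lemma 7 derives Stein kernels from a Poincaré inequality, following Courtade et al. (2019) and Fathi (2021).
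- Matching moments of priors is standard in functional estimation (see Wu and Yang, 2016; Issartel, 2026).

## 3 PRELIMINARIES

Each of $n$ users holds an independent sample $x_i$ from an unknown distribution $p$ on $[k]$. In a **private-coin mechanism**, user $i$ sends one message drawn from a fixed channel $K_i(\cdot\mid x_i)$, independently of the other users. The server then outputs an estimate $\hat C$. The mechanism is *$\alpha$-locally differentially private* if

$$K_i(A\mid x)\le e^\alpha K_i(A\mid x')\qquad\text{for all } i,\ x,\ x',\ A.$$

In a mechanism with **$b$ shared bits**, the channels and the estimator may depend on a uniform seed in $\{0,1\}^b$, and the privacy condition holds for every seed. The *error* of a mechanism is

$$\sup_p\big(\mathbb E(\hat C-C(p))^2\big)^{1/2}.$$

Throughout, $k\ge2$, $0<\alpha\le1$ and $N\ge1$. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix or tensor. The symbol $\lesssim$ hides an absolute constant. Define

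$$
\tau=\min\{1,\sqrt{L/N}\},\qquad \rho=\min\left\{1,\ \frac{1+(\tau L)^{1/4}}{\sqrt N}\right\}.
$$

The table in Section 1.1 lists the order of $\rho$.

**Fact 1** (Liaw et al., 2016, Theorem 1.1). *Let $T\subset\mathbb R^d$ be bounded, let $H$ be an $m\times d$ matrix with independent uniform entries $\pm m^{-1/2}$, and let $Z$ be a standard Gaussian vector. Then*

$$\mathbb E\sup_{u\in T}\big|\|Hu\|-\|u\|\big|\lesssim m^{-1/2}\,\mathbb E\sup_{u\in T}|\langle Z,u\rangle|.$$

## 4 ESTIMATION WITH FIXED HASH FUNCTIONS

A hash function with $m$ salts is a table $h:[m]\times[k]\to\{-1,1\}$. Let $H=h/\sqrt m$ be the corresponding matrix with unit columns. Fact 1, applied to the $\ell_1$ ball, gives an absolute constant $c_0$ such that most tables satisfy

$$
\big|\|Ha\|-\|a\|\big|\le c_0\sqrt{L/m}\,\|a\|_1\qquad\text{for all }a\in\mathbb R^k. \tag{1}
$$

Call such a table *good*.

More salts reduce the bias in (1). They also raise the variance, because fewer users share a salt. The bias in $\|Ha\|^2$ is smaller when $\|a\|$ is small, so the server subtracts a pilot estimate $\hat p$ and counts collisions only for $p-\hat p$. By linearity this can be done after all messages have arrived.

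> **Mechanism 1.** Private estimation with fixed hash functions
>
> **Parameters:** Good tables $h'$ with $m'=\lceil NL\rceil$ salts and $h$ with $m=\lceil N\sqrt{\tau L}\rceil$ salts, and $\kappa=\frac{e^\alpha-1}{e^\alpha+1}$.
>
> 1. Users are assigned in advance to four groups of size $\lfloor n/4\rfloor$. Groups 1 and 2 use $h'$, and groups 3 and 4 use $h$. Let $m_i$ be the number of salts in user $i$'s table.
> 2. User $i$ picks a uniform salt $j_i\in[m_i]$, reads entry $(j_i,x_i)$ of the table, and flips it with probability $1/(e^\alpha+1)$. The user sends $j_i$ and the resulting sign $\sigma_i$.
> 3. The server sets $y_i=\kappa^{-1}\sqrt{m_i}\,\sigma_ie_{j_i}$ and computes the group averages $\bar y_1,\dots,\bar y_4$.
> 4. The server lets $\hat p$ be the Euclidean projection of $H'^\top\bar y_1$ onto the probability simplex.
> 5. The server outputs the following value, clipped to $[0,1]$:
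> $$2\langle H'\hat p,\bar y_2\rangle-\|\hat p\|^2+\langle\bar y_3-H\hat p,\ \bar y_4-H\hat p\rangle.$$

If $n<4$, the server outputs $0$.

**Theorem 1.** *Mechanism 1 is $\alpha$-locally differentially private for any choice of tables. Each message has $O(\log(2+NL))$ bits.*

**Theorem 2.** *Mechanism 1 has error $O(\rho)$.*

Solving for $n$ gives the sample complexity.

**Corollary 1.** *For $\varepsilon\in(0,1)$, Mechanism 1 attains error $\varepsilon$ with*

$$
n=O\left(\frac1{\alpha^2\varepsilon^2}+\frac1{\alpha^2}\min\left\{\frac{L^{3/5}}{\varepsilon^{8/5}},\frac{L^{1/2}}{\varepsilon^2}\right\}\right).
$$

### 4.1 Lower bound

**Theorem 3.** *Every $\alpha$-locally differentially private private-coin mechanism has error $\Omega\big(\rho/\log^{17}(2N)\big)$.*

For error $\varepsilon\le1/10$, Theorem 5 below gives $N\gtrsim\sqrt L$, so the minimum with $1$ in $\rho$ can be dropped. Hence Corollary 1 is tight up to powers of $\log\frac1\varepsilon$ and $\log\log k$. In particular, $O(1/(\alpha^2\varepsilon^2))$ users suffice if $\log k=O(\varepsilon^{-2/3})$, and only if $\log k\le\varepsilon^{-2/3}\operatorname{polylog}(1/\varepsilon)$.

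The hard distributions have about $1/\tau$ heavy symbols. We increase their mass while moving light symbols so as to cancel the effect on the messages. A rank argument shows that the cancellation can be made exact on any subspace of moderate dimension, and this controls second moments. To control higher moments we need a prior that also satisfies a Poincaré inequality. The central step, Lemma 5, obtains both properties from one min–max problem.

### 4.2 Comparison to previous work

Ghazi et al. (2024) state a bound of $O(L/(\alpha^2\varepsilon^2))$ users. Retuning the dimension in their Lemmas 11 and 12 gives $O(\sqrt L/(\alpha^2\varepsilon^2))$, so that branch of Corollary 1 should be credited to their method. The other two branches and the lower bound are new. Correcting a pilot estimate is a classical device (Bickel and Ritov, 1988), and Ghazi et al. use a pilot in an interactive protocol. We use it to reduce the bias of a fixed sketch without interaction.

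Theorems 2 and 3 also settle the question of Butucea and Issartel (2021) for $C(p)$ in their own model. Interaction gains at most a constant factor when $N\ge(\log k)^3$. It gains a power of $N$ when $N\le(\log k)^{3-c}$ for a fixed $c>0$.

## 5 ESTIMATION WITH LIMITED SHARED RANDOMNESS

A short seed can select one table from a fixed list. That about $\log\log k$ bits suffice is analogous to the theorem of Newman (1991).

**Theorem 4.** *There is an $\alpha$-locally differentially private mechanism with $b$ shared bits and error $O\big((1+L/2^b)^{1/4}/\sqrt N\big)$.*

### 5.1 Lower bound

For constant error, Theorem 4 is tight with no logarithmic loss.

**Theorem 5.** *Every $\alpha$-locally differentially private mechanism with $b$ shared bits and error at most $1/10$ has $N=\Omega(\sqrt{L/2^b})$.*

## 6 CONCLUSIONS AND FUTURE WORK

For estimating collision probability, a fixed hash function is as good as a random one until the length of the items reaches about $\varepsilon^{-2/3}$ bits. Beyond that point every private-coin mechanism needs more users. We have not optimized the logarithmic loss in Theorem 3 and do not know whether it can be removed. The joint dependence on $b$ and $\varepsilon$, and the regime $\alpha>1$, also remain open.

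# Supplementary material

## A Proof of Theorem 1

The salt is independent of the sample. Given the salt, each sign has probability $1/(e^\alpha+1)$ or $e^\alpha/(e^\alpha+1)$, so all likelihood ratios are at most $e^\alpha$. A message consists of one salt and one sign. ∎

## B Proof of Theorem 2

The output lies in $[0,1]$, so we may assume $N\ge\max\{4,\sqrt L\}$. Clipping cannot increase the error, and we analyze the unclipped value.

A user with matrix $H$ has $\mathbb Ey_i=Hp$ and $\mathbb Ey_iy_i^\top=\kappa^{-2}\mathrm{Id}$, and likewise for $H'$. Since $\kappa\ge\alpha/3$, each group average has covariance at most $O(1/N)\,\mathrm{Id}$. By (1) and polarization, all probability vectors $a,a'$ satisfy

$$|\langle H'a,H'a'\rangle-\langle a,a'\rangle|\lesssim N^{-1/2}. \tag{2}$$

**The pilot.** In group 1, every coordinate of $H'^\top y_i$ equals $\pm1/\kappa$. Hoeffding's maximal inequality and (2) give $\mathbb E\|H'^\top\bar y_1-p\|_\infty\lesssim\sqrt{L/N}$. Because $\hat p$ is a projection onto a convex set containing $p$,

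$$\|\hat p-p\|^2\le\langle\hat p-p,\ H'^\top\bar y_1-p\rangle\le2\|H'^\top\bar y_1-p\|_\infty.$$

Also $\|\hat p-p\|^2\le2$. Hence $\mathbb E\|\hat p-p\|^2\lesssim\tau$.

**Bias and variance.** Condition on group 1. The mean of the estimate is

$$2\langle H'\hat p,H'p\rangle-\|\hat p\|^2+\|H(p-\hat p)\|^2,$$

whereas $C(p)=2\langle\hat p,p\rangle-\|\hat p\|^2+\|p-\hat p\|^2$. By (1) and (2), the conditional bias is

$$O\big(N^{-1/2}+\|p-\hat p\|\sqrt{L/m}+L/m\big).$$

The other three groups are independent, $\|H'\hat p\|\le1$ and $\|H(p-\hat p)\|\le2$. So the conditional variance is $O(1/N+m/N^2)$. Therefore

$$
\mathbb E(\hat C-C(p))^2\lesssim\frac1N+\frac m{N^2}+\frac{\tau L}m+\frac{L^2}{m^2}\lesssim\frac{1+\sqrt{\tau L}}N+\frac L{\tau N^2}.
$$

The last term is at most $\sqrt{\tau L}/N$ because $L\le\tau^3N^2$. ∎

## C Proof of Theorem 3

Fix a mechanism with error $\varepsilon$. After clipping and averaging over the server's coins, we may assume that $\hat C$ is a deterministic function of the messages with values in $[0,1]$.

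We will use the following standard consequence of data processing. For distributions $\pi,\pi'$ and an event $A$,

$$\pi(A)\log\frac1{\pi'(A)}\le \mathrm{KL}(\pi\|\pi')+\log2. \tag{3}$$

### C.1 The mean of the estimator is smooth

Let $\lambda_i=K_i(\cdot\mid1)$, and let $f_{i,x}\in[e^{-\alpha},e^\alpha]$ be the density of $K_i(\cdot\mid x)$ with respect to $\lambda_i$. Let $\mathcal H_i\subset L^2(\lambda_i)$ be the span of the mean-zero functions $f_{i,x}-1$, and let $\mathcal H=\bigoplus_i\mathcal H_i$. Define

$$
v_x=(f_{i,x}-1)_{i\le n},\qquad Va=\sum_xa_xv_x,\qquad F(h)=\int\hat C\prod_i(1+h_i)\,d\lambda_1\cdots d\lambda_n .
$$

Then $\|v_x\|^2\le4N$. The function $F$ is a polynomial on $\mathcal H$ that is affine in each block $h_i$. For every distribution $p$ we have $F(Vp)=\mathbb E_p\hat C$, so

$$|F(Vp)-C(p)|\le\varepsilon. \tag{4}$$

**Lemma 1.** *Let $p$ be a distribution and $l\ge1$. Then $\|\nabla^lF(Vp)\|^2\le l!\,e^l\varepsilon^2$. If $Z$ is standard Gaussian in $\mathcal H$ and $\sigma^2\le1/(2e)$, then*

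$$\mathbb E\nabla^lF(Vp+\sigma Z)=\nabla^lF(Vp),\qquad \mathbb E\|\nabla^lF(Vp+\sigma Z)\|^2\le2\,l!\,(2e)^l\varepsilon^2.$$

*Proof.* Let $f_i=1+(Vp)_i\ge e^{-1}$ be the density of message $i$ under $p$. Take a set $I$ of $l$ users and $g\in\bigotimes_{i\in I}\mathcal H_i$. The mixed derivative of $F$ in these blocks, applied to $g$, equals $\mathbb E_p[\hat C\,g/\prod_{i\in I}f_i]$.

Under $p$, the function $g/\prod_{i\in I}f_i$ has mean zero in each of its arguments and second moment at most $e^l\|g\|^2$. The squared norm of the mixed derivative is thus at most $e^l\,\mathbb E_p\hat C_I^2$, where $\hat C_I$ is the component indexed by $I$ in the Hoeffding decomposition of $\hat C$. Each set $I$ occurs $l!$ times in $\nabla^lF$, and derivatives that repeat a block vanish. Since $\sum_{I\ne\emptyset}\mathbb E_p\hat C_I^2=\operatorname{Var}_p\hat C\le\varepsilon^2$, the first claim follows.

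The second claim holds because $\nabla^lF$ is affine in each block and the blocks of $Z$ are independent and centered. The Hermite expansion then gives

$$
\mathbb E\|\nabla^lF(Vp+\sigma Z)\|^2=\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\|\nabla^{l+j}F(Vp)\|^2\le\frac{l!\,e^l\varepsilon^2}{(1-e\sigma^2)^{l+1}},
$$

which proves the third. ∎

Apply (4) and the case $l=1$ along the segment from $e_1$ to $(e_1+e_2)/2$. This gives $\frac12-2\varepsilon\le2\sqrt{eN}\,\varepsilon$, so $\varepsilon\gtrsim N^{-1/2}$. Theorem 3 follows when $N$ is bounded or $L<N^{1/3}\log N$.

If $L>N^2$, we restrict the alphabet to $\lfloor e^{N^2}\rfloor$ symbols, which changes $\rho$ by at most a constant factor. From now on, $N$ exceeds a large absolute constant and

$$N^{1/3}\log N\le L\le N^2.$$

### C.2 The base distribution and the heavy symbols

**Lemma 2.** *For any vectors $v_1,\dots,v_k$ with $\|v_x\|^2\le Q$, there is a distribution $\mu$ with $\max_x\mu_x\le k^{-1/2}$ such that the vectors $w_x=v_x-V\mu$ satisfy*

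$$\mathbb E_{x\sim\mu}e^{\langle g,w_x\rangle}\le e^{2Q\|g\|^2/L}\qquad\text{for all }g.$$

*Proof.* Put $\beta=L/(8Q)$. Let $\mu$ maximize $\mathrm{Ent}(\nu)+\beta\|V\nu\|^2$ over distributions $\nu$, where $\mathrm{Ent}$ is Shannon entropy. Set $\Phi(\nu)=\mathrm{Ent}(\nu)+2\beta\langle V\mu,V\nu\rangle$. Expanding the square shows that

$$\Phi(\mu)-\Phi(\nu)\ge\beta\|V\nu-V\mu\|^2.$$

So $\mu$ maximizes $\Phi$. By the Gibbs variational principle, $\mu_x\propto e^{2\beta\langle V\mu,v_x\rangle}$ and the left side above equals $\mathrm{KL}(\nu\|\mu)$. The exponents lie in $[-L/4,L/4]$, so $\mu_x\le k^{-1/2}$. Finally,

$$\log\mathbb E_\mu e^{\langle g,w_x\rangle}=\sup_\nu\big[\langle g,V\nu-V\mu\rangle-\mathrm{KL}(\nu\|\mu)\big]\le\frac{\|g\|^2}{4\beta}.\qquad∎$$

Apply Lemma 2 with $Q=4N$, and write $Wa=\sum_xa_xw_x$. Note that $\|w_x\|^2\le16N$.

Let $t=\lfloor L/(100\log N)\rfloor$, and let $s$ be the least positive even integer with $s^2t\ge10^7N$. For a large absolute constant $c_1$, chosen in Lemma 4, set

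$$
R=\sqrt{\frac{512N}s},\qquad m=st+\left\lceil c_1N\sqrt{L/s}\right\rceil,\qquad \eta=e^{-9}\sqrt{\frac{st}m},\qquad\delta=\frac1{s\lceil N\rceil}.
$$

These definitions give $s\lesssim\sqrt{\log N}/\tau$ and $\eta^{-2}\lesssim N\log N$. For large $N$ it follows that

$$
t\ge7,\quad s\le\min\{L,N\},\quad300R^2\le\frac{st}{64},\quad k^{-1/2}\le\delta\le\frac\eta{200s},\quad2\delta^{-2t-1}\le\sqrt k. \tag{5}
$$

The last inequality holds because $2(2N^2)^{3t}\le N^{10t}\le k^{1/10}$.

Let $\Omega$ be the set of tuples $\omega=(x_1,\dots,x_s)$ of distinct symbols such that $\|\sum_{i\in I}w_{x_i}\|\le sR$ for all $I\subseteq[s]$. Write $\mu^s$ for the product measure. We claim that $\mu^s(\Omega)\ge1/2$.

For $0\le a\le1/(64N)$ and any vector $g$, Lemma 2 gives

$$\mathbb E_{x\sim\mu}e^{a\|g+w_x\|^2}\le e^{1/4}\exp\Big(\big(a+\tfrac1{128NL}\big)\|g\|^2\Big).$$

Start from $a=1/(128N)$ and apply this $|I|\le L$ times. We obtain $\mathbb E\exp\big(\|\sum_{i\in I}w_{x_i}\|^2/(128N)\big)\le e^{s/4}$. So the norm condition fails for some $I$ with probability at most $2^se^{s/4-4s}\le e^{-6}$. A repeated symbol has probability at most $s^2/\sqrt k\le1/4$. This proves the claim.

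Let $p_\omega$ be the uniform distribution on the entries of $\omega\in\Omega$. By convexity, $\|Wq\|\le R$ whenever $0\le q\le p_\omega$ coordinatewise.

### C.3 Imitating heavy symbols with light ones

Light mass will come from the convex set

$$\mathcal D=\{\nu\in\mathbb R^k:\ \nu\ge0,\ \|\nu\|_1\le1,\ \|\nu\|_\infty\le\delta,\ \|W\nu\|\le R\}.$$

A *move* at $\omega\in\Omega$ is a triple $(q,\nu,\nu')$ with $0\le q\le p_\omega$ and $\nu,\nu'\in\mathcal D$. It represents adding $\eta q$ to the heavy symbols while replacing $\nu'$ by $\nu$. Its *residual* is

$$r=W(\eta q+\nu-\nu').$$

The moves at $\omega$ form a compact convex set that contains zero.

**Lemma 3.** *Let $E\subseteq\mathcal H$ be a subspace of dimension at most $2m$. Outside a set of $\mu^s$-measure at most $e^{-st}$, every $\omega\in\Omega$ has a move with $\|q\|_1\ge1/2$ and $r\perp E$.*

*Proof.* Call $\omega$ *bad* if it has no such move, and fix a bad $\omega$.

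**A separating function.** By convex separation, some $g_\omega\in E$ has $\langle g_\omega,r\rangle>0$ for all moves with $\|q\|_1\ge1/2$. Put $G_\omega(x)=\langle g_\omega,w_x\rangle$. Taking $\nu=\nu'=0$ shows that the minimum of $\langle G_\omega,q\rangle$ over these $q$ is positive. Scale $g_\omega$ so that this minimum is $1$. Then

$$|\langle G_\omega,\nu\rangle|\le\eta\qquad\text{for all }\nu\in\mathcal D. \tag{6}$$

The $s/2$ smallest values of $G_\omega$ on $\omega$ sum to at least $s$. So each of the other $s/2$ values is at least $1$. Since $\delta e_x\in\mathcal D$, (6) also gives $|G_\omega|\le\eta/\delta$ everywhere.

**The function is small on other tuples.** Take a maximal family of disjoint sets $T$, each contained in some tuple of $\Omega$ and satisfying $\sum_{x\in T}G_\omega(x)>\eta s$. The family has fewer than $\lceil N\rceil$ members. Otherwise the average of $\lceil N\rceil$ of the vectors $\mathbf 1_T/s$ would lie in $\mathcal D$ and violate (6).

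Do the same for $-G_\omega$, and let $U_\omega$ be the union of the sets in both families. Then $|U_\omega|\le2/\delta$, so $\mu(U_\omega)\le\delta^{2t}$ by (5). By maximality, every $\omega'=(x_1',\dots,x_s')\in\Omega$ satisfies

$$\sum_{i:\,x_i'\notin U_\omega}|G_\omega(x_i')|\le2\eta s. \tag{7}$$

**Counting by rank.** By the pigeonhole principle, there are a set $I\subset[s]$ of size $s/2$ and a set $\mathcal B$ of bad tuples such that $\mu^s(\mathcal B)\ge2^{-s}\mu^s(\text{bad})$ and $G_\omega(x_i)\ge1$ for all $\omega\in\mathcal B$ and $i\in I$. Let $d=st/2$, and define a matrix indexed by $\mathcal B$:

$$A(\omega,\omega')=\sqrt{\mu^s(\omega)\mu^s(\omega')}\prod_{i\in I}G_\omega(x_i')^t.$$

Its trace is at least $\mu^s(\mathcal B)$. The product is a homogeneous polynomial of degree $d$ in $g_\omega\in E$. Hence

$$\operatorname{rank}A\le\binom{2m+d}d\le\Big(\frac{3em}d\Big)^d\le e^{-15d}\eta^{-2d}.$$

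Bound $|G_\omega|$ by $\eta e^{|G_\omega|/\eta}$ outside $U_\omega$ and by $\eta/\delta$ inside it. With (7), this gives

$$\prod_{i\in I}G_\omega(x_i')^{2t}\le\eta^{2d}e^{8d}\,\delta^{-2t\,|\{i:\,x_i'\in U_\omega\}|}.$$

The last factor has $\mu^s$-expectation at most $(1+\mu(U_\omega)\delta^{-2t})^s\le2^s$. So $\|A\|^2\le\mu^s(\mathcal B)\,\eta^{2d}e^{8d}2^s$.

The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|^2$ now gives $\mu^s(\mathcal B)\le2^se^{-7d}$. Therefore $\mu^s(\text{bad})\le4^se^{-7d}\le e^{-st}$. ∎

Write $\theta=Wp_\omega$ and $\tilde\theta=(\theta,R)\in\mathcal H\oplus\mathbb R$. A *plan* is a joint law of a tuple $\omega\in\Omega$ and a move at $\omega$ such that

$$\|\mathbb E\,r\otimes\tilde\theta\|\le1.$$

The *marginal* of a plan is the law of $\omega$. Every law on $\Omega$ is the marginal of some plan, since we can always use the zero move. In every plan, the cross-covariance matrix of $r$ and $\theta$ satisfies

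$$\|\operatorname{Cov}(r,\theta)\|\le\|\mathbb E\,r\otimes\theta\|+R\|\mathbb Er\|\le2. \tag{8}$$

**Lemma 4.** *Every law $\pi$ on $\Omega$ with $\mathrm{KL}(\pi\|\mu^s)\le st/4$ is the marginal of a plan with $\mathbb E\|q\|_1\ge1/4$.*

*Proof.* Apply Fact 1 to $T=\{Wa:\|a\|_1\le3\}$, for which $\mathbb E\sup_{u\in T}|\langle Z,u\rangle|\lesssim\sqrt{NL}$. Let $E_0$ be the row space of an $m$-row matrix that attains the resulting bound. Then every residual orthogonal to $E_0$ has $\|r\|\lesssim\sqrt{NL/m}$.

Consider all joint laws of a tuple and a move that have marginal $\pi$ and $\mathbb E\|q\|_1\ge1/4$. Their matrices $\mathbb E\,r\otimes\tilde\theta$ form a compact convex set. By separation, it suffices to find, for each matrix $M$ with $\|M\|=1$, one such law with $\mathbb E\langle r,M\tilde\theta\rangle\le1$.

Let $E$ be spanned by $E_0$ and the top $m$ left singular vectors of $M$ (all of them, if there are fewer). Use the move from Lemma 3 where it exists, and the zero move elsewhere. By (3), the exceptional set has $\pi$-measure at most $1/2$, so $\mathbb E\|q\|_1\ge1/4$.

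The remaining singular values of $M$ are at most $m^{-1/2}$. Thus

$$|\langle r,M\tilde\theta\rangle|\le\|r\|\,\frac{\sqrt2R}{\sqrt m}\lesssim\frac{N\sqrt{L/s}}m\le\frac1{c_1}.$$

Choosing $c_1$ large makes the left side at most $1$. ∎

### C.4 A plan with a Poincaré inequality

Given a plan, define

$$(u^1,u^2,u^3)=(p_\omega,\ \eta q+\nu,\ \nu'),\qquad X=(Wu^1,Wu^2,Wu^3),\qquad Y=X+Z,$$

where $Z$ is an independent standard Gaussian vector in $\mathcal H^3$. Then $\theta=X^1$, $r=X^2-X^3$ and $\|X\|^2\le6R^2$.

**Lemma 5.** *There is a plan with marginal $\pi$ such that $\mathrm{KL}(\pi\|\mu^s)\le st/4$, $\mathbb E\|q\|_1\ge1/8$, and*

$$\operatorname{Var}f(Y)\le2\,\mathbb E\|\nabla f(Y)\|^2\qquad\text{for every polynomial }f. \tag{9}$$

*Proof.* **Choice of the plan.** Write $\mathrm I$ for mutual information. For a plan $\Pi$, set

$$\Gamma(\Pi)=\frac{st}8\,\mathbb E\|q\|_1+50\big(\mathrm I(X;Y)-\mathbb E\|X\|^2\big).$$

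Since $0\le\mathrm I(X;Y)\le\mathbb E\|X\|^2/2$, (5) gives

$$\frac{st}8\,\mathbb E\|q\|_1-\frac{st}{64}\le\Gamma(\Pi)\le\frac{st}8\,\mathbb E\|q\|_1. \tag{10}$$

The plans form a weakly compact convex set, on which $\Gamma$ is continuous and concave. Let $\gamma(\pi)$ be the maximum of $\Gamma$ over plans with marginal $\pi$. This is a bounded concave function on a simplex, so it is lower semicontinuous. We may therefore choose $\pi$ to minimize

$$\mathrm{KL}(\pi\|\mu^s)+\gamma(\pi).$$

Let $\Pi$ be a plan with marginal $\pi$ that attains $\gamma(\pi)$.

Comparing $\pi$ with $\mu^s$ conditioned on $\Omega$ gives $\mathrm{KL}(\pi\|\mu^s)\le\log2+st/8+st/64\le st/4$. Lemma 4 and (10) then give $\gamma(\pi)\ge st/64$. By (10) again, $\mathbb E\|q\|_1\ge1/8$ under $\Pi$.

**Stability of the maximizer.** Let $\Pi'$ be any plan with marginal $\pi$. Couple it with $\Pi$ so that both use the same tuple, and let $X$ and $X'$ be the two vectors. Averaging the two moves gives a plan $\Pi''$ with marginal $\pi$ and $X''=(X+X')/2$.

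Let $P''$ be the law of $Y''$, and let $\Delta(x)=\mathrm{KL}(\mathcal N(x,\mathrm{Id})\,\|\,P'')$. The log-density of $P''$ at $y$ is $-\|y\|^2/2$ plus a convex function of $y$. Hence $\Delta(x)-\|x\|^2/2$ is concave.

We have $\mathrm I(X'';Y'')=\mathbb E\Delta(X'')$, while $\mathrm I(X;Y)\le\mathbb E\Delta(X)$ and $\mathrm I(X';Y')\le\mathbb E\Delta(X')$. It follows that

$$\mathrm I(X'';Y'')\ge\tfrac12\mathrm I(X;Y)+\tfrac12\mathrm I(X';Y')-\tfrac18\mathbb E\|X-X'\|^2.$$

By the parallelogram identity, $\Gamma(\Pi'')\ge\frac12\Gamma(\Pi)+\frac12\Gamma(\Pi')+\frac{50}8\mathbb E\|X-X'\|^2$. Since $\Gamma(\Pi'')\le\Gamma(\Pi)$,

$$\Gamma(\Pi')\le\gamma(\pi)-\tfrac{25}2\,\mathbb E\|X-X'\|^2. \tag{11}$$

Taking $\Pi'=\Pi$ with conditionally independent moves shows that $X=X(\omega)$ is a function of $\omega$ under $\Pi$.

**The correlation between $\omega$ and $Y$.** Let $\phi:\Omega\to[-1,1]$ have $\pi$-mean zero, and put $\pi_\pm=(1\pm\phi)\pi$. The average of $\mathrm{KL}(\pi_\pm\|\mu^s)$ exceeds $\mathrm{KL}(\pi\|\mu^s)$ by the average of $\mathrm{KL}(\pi_\pm\|\pi)$, which is at most $\mathbb E\phi^2$. Minimality of $\pi$ gives

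$$\tfrac12\gamma(\pi_+)+\tfrac12\gamma(\pi_-)\ge\gamma(\pi)-\mathbb E\phi^2.$$

Let $\Pi_\pm$ attain $\gamma(\pi_\pm)$, and let $P_\pm$ be the corresponding laws of $Y$. Let $\Pi'$ be the equal mixture of $\Pi_+$ and $\Pi_-$, which has marginal $\pi$. Put

$$a=\tfrac12\sum_\pm\mathrm{KL}\Big(P_\pm\,\Big\|\,\frac{P_++P_-}2\Big),\qquad a'=\mathbb E_{\Pi'}\|X(\omega)-X'\|^2.$$

Since $\mathrm I(X;Y)$ is the entropy of $Y$ minus a constant, $\Gamma(\Pi')=\frac12\gamma(\pi_+)+\frac12\gamma(\pi_-)+50a$. Together with (11), this yields

$$50a+\tfrac{25}2a'\le\mathbb E\phi^2. \tag{12}$$

Let $P^0_\pm$ be the law of $X(\omega)+Z$ when $\omega\sim\pi_\pm$. We use the Hellinger distance $\mathrm d(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which satisfies $\mathrm d^2\le\mathrm{KL}$.

The triangle inequality gives $\mathrm d(P_+,P_-)\le2\sqrt a$. Convexity gives $\mathrm{KL}(P_\pm\|P_\pm^0)\le\frac12\mathbb E_{\Pi_\pm}\|X(\omega)-X'\|^2$, so $\sum_\pm\mathrm d(P_\pm,P_\pm^0)\le\sqrt{2a'}$. By (12),

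$$\mathrm d(P_+^0,P_-^0)^2\le8a+4a'\le\tfrac12\mathbb E\phi^2.$$

With respect to the law of $Y$ under $\Pi$, the measures $P^0_\pm$ have densities $1\pm\mathbb E[\phi\mid Y]$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\ge x^2$ on $[-1,1]$, we conclude that

$$\mathbb E\big(\mathbb E[\phi\mid Y]\big)^2\le\tfrac12\mathbb E\phi^2.$$

**The Poincaré inequality.** By scaling, the last bound holds for every mean-zero $\phi$. Passing to the adjoint operator gives $\operatorname{Var}\mathbb E[f(Y)\mid\omega]\le\frac12\operatorname{Var}f(Y)$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(f(Y)\mid\omega)\le\mathbb E\|\nabla f(Y)\|^2$. Adding the two bounds proves (9). ∎

### C.5 A path of priors

We combine independent copies of this plan, with weights that cancel all low-order terms except the one bounded in (8).

Let $D=\lceil\log N\rceil$. Divide $[0,1]^3$ into $J=(12D^2)^3$ equal cubes, and suppose that $z_j$ lies in the $j$th cube for each $j$. Let $P$ be a polynomial of degree at most $D$ in three variables.

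Markov's inequality for polynomials bounds each partial derivative of $P$ on $[0,1]^3$ by $2D^2\|P\|_\infty$. So $P$ varies by at most $\|P\|_\infty/2$ on each small cube, and $\|P\|_\infty\le2\max_j|P(z_j)|$. In particular, $|\partial_1P(0)|\le4D^2\max_j|P(z_j)|$. By duality, there is $\psi\in\mathbb R^J$ with $\|\psi\|\le4D^2$ such that

$$\sum_j\psi_jP(z_j)=\partial_1P(0)\qquad\text{whenever }\deg P\le D. \tag{13}$$

Take the solution of least norm. It depends smoothly on $(z_j)$, because evaluation at these points is injective on polynomials of degree at most $D$.

Start each $z_j$ at the center of its cube and solve

$$\frac{dz_j}{d\xi}=\psi_j\cdot(0,1,-1).$$

The points stay in their cubes for $0\le\xi\le\xi^*=1/(100D^4)$.

Draw $J$ independent copies of the plan in Lemma 5, indexed by $j$. Let $\Lambda a=a-(\sum_xa_x)\mu$, so that $V\Lambda=W$. Define

$$p(\xi)=\mu+\Lambda\Big(\frac1{4J}\sum_{j=1}^J\sum_{i=1}^3z_{ji}(\xi)\,u_j^i\Big).$$

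The vector in parentheses is nonnegative and has mass at most $1$, so $p(\xi)$ is a random probability distribution. Its derivative is $\frac1{4J}\sum_j\psi_j\Lambda(u_j^2-u_j^3)$.

**Lemma 6.** $\displaystyle\frac d{d\xi}\mathbb E\,C(p(\xi))\ge\frac\eta{256\,sJ^2}$.

*Proof.* Let $\bar p=\mathbb Ep_\omega$ and $g=\Lambda(u^2-u^3)$. By independence of the copies,

$$\mathbb E\langle g_j,p(\xi)\rangle=\langle\mathbb Eg,\mathbb Ep(\xi)\rangle+\frac1{4J}\sum_{i=1}^3z_{ji}\,\mathbb E\langle g,\Lambda u^i-\mathbb E\Lambda u^i\rangle.$$

This is the same affine function of $z_j$ for every $j$. So (13) gives

$$\frac d{d\xi}\mathbb E\,C(p(\xi))=\frac1{8J^2}\,\mathbb E\langle g,p_\omega-\bar p\rangle.$$

We have $\|g-\eta q\|_\infty\le3\delta$, $\langle q,p_\omega\rangle=\|q\|_1/s$ and $\mathbb Eq\le\bar p$. Hence

$$\mathbb E\langle g,p_\omega-\bar p\rangle\ge\eta\Big(\frac1{8s}-\|\bar p\|^2\Big)-6\delta. \tag{14}$$

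The distribution $\bar p$ is the average of the $s$ coordinate marginals of $\pi$. So $\mathrm{KL}(\bar p\|\mu)\le\mathrm{KL}(\pi\|\mu^s)/s\le t/4$. The set $U=\{x:\bar p_x>1/(32s)\}$ has $\mu(U)\le32s/\sqrt k\le k^{-1/4}$. By (3), $\bar p(U)\le(t+4\log2)/L\le1/32$.

All entries of $\bar p$ are at most $1/s$, so $\|\bar p\|^2\le\bar p(U)/s+1/(32s)\le1/(16s)$. By (5), the right side of (14) is at least $\eta/(32s)$. ∎

**Lemma 7.** $\displaystyle\Big|\frac d{d\xi}\mathbb E\,F(Vp(\xi))\Big|\le2\varepsilon$.

*Proof.* **An expansion.** Let $T(Y)$ be a square-integrable tensor-valued function, and let $f$ range over polynomials with values in the same space. By (9), the linear functional $\nabla f\mapsto\mathbb E\langle T-\mathbb ET,f(Y)\rangle$ has norm at most $\sqrt2\|T\|_{L^2}$. The Riesz representation theorem gives $T'(Y)$ with $\|T'\|_{L^2}\le\sqrt2\|T\|_{L^2}$ and

$$\mathbb E\langle T,f\rangle=\langle\mathbb ET,\mathbb Ef\rangle+\mathbb E\langle T',\nabla f\rangle.$$

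Iterate this, starting from $T_0=\mathbb E[r\mid Y]$. We obtain functions $T_l$, independent of $f$, with $\|T_l\|_{L^2}\le3R\,2^{l/2}$ and

$$\mathbb E\langle r,f(Y)\rangle=\sum_{l=0}^D\langle\mathbb ET_l,\mathbb E\nabla^lf\rangle+\mathbb E\langle T_{D+1},\nabla^{D+1}f\rangle. \tag{15}$$

Taking $f$ linear shows that $\mathbb ET_1=\operatorname{Cov}(r,Y)=\operatorname{Cov}(r,X)$.

**Applying the expansion.** Fix $\xi$. For $z\in[0,1]^3$ and $y\in\mathcal H^3$, let $A_zy=\frac1{4J}\sum_iz_iy^i$. This map has operator norm at most $1/J$. Put

$$S=V\mu+\sum_jA_{z_j}Y_j.$$

Then $S$ equals $Vp(\xi)$ plus isotropic Gaussian noise. The noise is independent of all tuples and moves, and its variance per coordinate is at most $3/(16J)$. By Lemma 1,

$$\frac d{d\xi}\mathbb EF(Vp(\xi))=\frac1{4J}\sum_j\psi_j\,\mathbb E\langle r_j,\nabla F(S)\rangle. \tag{16}$$

Apply (15) to $\nabla F(S)$ as a function of $Y_j$, and then average over the other copies. This gives $\mathbb E\langle r_j,\nabla F(S)\rangle=P(z_j)+\mathcal R_j$, where

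$$P(z)=\sum_{l=0}^D\big\langle(\mathrm{Id}\otimes A_z^{\otimes l})\,\mathbb ET_l,\ \mathbb E\nabla^{l+1}F(S)\big\rangle.$$

Here the law of $S$ is held fixed, so the polynomial $P$ is the same for every $j$. Its $l$th term is homogeneous of degree $l$. By (13), (8) and Lemma 1,

$$\Big|\sum_j\psi_jP(z_j)\Big|=\frac1{4J}\big|\langle\operatorname{Cov}(r,\theta),\mathbb E\nabla^2F(Vp(\xi))\rangle\big|\le\varepsilon.$$

For the remainder we use Cauchy–Schwarz, Lemma 1, and the bounds $(D+2)!\le(3D)^{D+1}$ and $R\le16\sqrt N$:

$$
|\mathcal R_j|\le3R\Big(\frac{\sqrt2}J\Big)^{D+1}\sqrt{2(D+2)!\,(2e)^{D+2}}\;\varepsilon\le160\sqrt N\,300^{-D-1}\varepsilon\le\varepsilon.
$$

Since $\|\psi\|_1\le4D^2\sqrt J\le4J$, substituting both bounds into (16) proves the lemma. ∎

We now complete the proof of Theorem 3. Integrate Lemmas 6 and 7 over $[0,\xi^*]$, and apply (4) at both endpoints. This gives

$$\frac{\xi^*\eta}{256\,sJ^2}\le2\varepsilon+2\varepsilon\xi^*\le4\varepsilon,$$

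so $\varepsilon\gtrsim\eta/(sD^{16})$. By the definitions of $\eta$ and $m$, and the bound $s\lesssim\sqrt{\log N}/\tau$,

$$
\frac\eta s\gtrsim\min\Big\{\frac1s,\ \frac{(L/s)^{1/4}}{\sqrt{N\log N}}\Big\}\gtrsim\frac1{\log N}\min\Big\{\tau,\ \frac{(\tau L)^{1/4}}{\sqrt N}\Big\}.
$$

In our range $L\le\tau^3N^2$, so the last minimum equals its second term. That term is at least $\rho/2$, because $\tau L\ge1$. Hence $\varepsilon\gtrsim\rho/\log^{17}N$. ∎

## D Proof of Theorem 4

Let $B=2^b$ and $m=\lceil N\sqrt{1+L/B}\rceil$. Draw $B$ independent uniform tables with $m$ salts, and let $H_1,\dots,H_B$ be their matrices.

For $x\ne x'$, the variable $\sqrt m\langle H_ue_x,H_ue_{x'}\rangle$ is a normalized sum of independent signs. So $\mathbb E\exp(m\langle H_ue_x,H_ue_{x'}\rangle^2/4)\le\sqrt2$. By Markov's inequality and a union bound over pairs, we can fix tables such that

$$\frac1B\sum_{u=1}^B\langle H_ue_x,H_ue_{x'}\rangle^2\le\frac{4(1+2L/B)}m\qquad\text{for all }x\ne x'. \tag{17}$$

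The seed selects a table $u$. Two groups of users report as in Mechanism 1, and the server outputs $\langle\bar y_1,\bar y_2\rangle$. Privacy follows as in Theorem 1.

Given $u$, the variance is $O(1/N+m/N^2)$ and the bias is $\sum_{x\ne x'}p_xp_{x'}\langle H_ue_x,H_ue_{x'}\rangle$. By Jensen's inequality, the squared bias averaged over $u$ is at most the right side of (17). The mean squared error is therefore $O(\sqrt{1+L/B}/N)$. ∎

## E Proof of Theorem 5

Since $N\ge1$, we may assume $k\ge16$. For each of the $B=2^b$ seeds, form the vectors $v_x$ of Section C.1, and concatenate them over the seeds. Apply Lemma 2 with $Q=4BN$.

We compare two cases. In the first, $p=\mu$, so $C(p)\le k^{-1/2}\le1/4$. In the second, $p=e_x$ for a random $x\sim\mu$, so $C(p)=1$.

Fix a seed. Let $f_i\ge e^{-1}$ be the density of message $i$ under $\mu$, and let $w_{x,i}$ be the block of $w_x$ for this seed and user. The chi-squared divergence of the messages in the second case from those in the first satisfies

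$$
1+\chi^2=\mathbb E_{x,x'\sim\mu}\prod_i\Big(1+\int\frac{w_{x,i}\,w_{x',i}}{f_i}\,d\lambda_i\Big)\le\mathbb E_{x,x'\sim\mu}\,e^{\langle g_{x'},w_x\rangle}.
$$

The inequality holds because every factor is nonnegative. Here $g_{x'}$ is the projection of $(w_{x',i}/f_i)_i$ onto the space $\mathcal H$ for this seed, so $\|g_{x'}\|\le4e\sqrt N$. By Lemma 2,

$$1+\chi^2\le\exp(128e^2BN^2/L).$$

Suppose that $N\le c\sqrt{L/B}$ for a small absolute constant $c$. Then the two message distributions are within total variation distance $1/4$ for every seed.

On the other hand, an estimator with error $1/10$, thresholded at $5/8$, identifies each case with probability above $0.9$ by Chebyshev's inequality. This requires total variation distance above $0.8$ on average over the seed, a contradiction. ∎
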